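# On the limits of center-Lipschitz conditions for multi-point methods with a frozen derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a frozen approximate derivative can extend the region from which a nonlinear equation in a real Hilbert space can be solved. Suppose that a center-Lipschitz condition with constant $L_0$ holds at the solution, on a domain containing the ball of radius $3/L_0$ about the starting point. Suppose also that the derivative at the solution is known with relative error $\beta\in(0,1)$. Then the critical radius is exactly $(1+\sqrt{1-\beta^2})/L_0$. Below it, a multi-point procedure that knows these parameters reaches any prescribed accuracy with a number of evaluations that is very large but independent of the dimension. Above it, merely decreasing the residual takes exponentially many evaluations, even with randomization and derivatives of all orders. Unless NP = RP, it cannot be done in polynomial time even from a program for the operator.

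For the semi-local problem in Banach spaces, we find the exact exponential growth rate in $k$ of the largest Lipschitz constant that the $k$-step frozen Newton method tolerates, when the center Kantorovich number lies between $5/18$ and $1/2$.

**AMS Subject Classification:** 65J15, 65H10, 65Y20.
**Key Words:** Multi-point methods; frozen derivative; center-Lipschitz condition; optimal convergence radius.

## 1 Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are real Banach spaces, $\Omega\subseteq\mathcal X$ is open, and $\mathcal H:\Omega\to\mathcal Y$ is continuously Fréchet differentiable. We write $U(w,r)$ and $\bar U(w,r)$ for open and closed balls. The problem is to approximate a solution $x_*$ of

$$\mathcal H(x)=0. \tag{1.1}$$

A standard way to raise the order of Newton's method is to use each derivative $k$ times:

$$v_n^{(0)}=u_n,\qquad v_n^{(i+1)}=v_n^{(i)}-\mathcal H'(u_n)^{-1}\mathcal H(v_n^{(i)})\quad(0\le i<k),\qquad u_{n+1}=v_n^{(k)}. \tag{1.2}$$

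Argyros and George [1] observe that higher order usually comes with a smaller convergence region. They recover part of the loss by using a center-Lipschitz constant $L_0$ together with a Lipschitz constant $L$ on a restricted region of radius $1/L_0$. We ask how large a region a center-Lipschitz condition and a frozen operator can provide at all.

Earlier radii belong to particular iterations. For Newton's method there are the radius $2/(3L)$ of [16, 17], its refinement $2/(2L_0+L)$ in [2], and the optimal radii under majorant conditions in [7]. The radius given in [1] for (1.2) is smaller than $2/(2L_0+L)$.

In practice the frozen operator is often only an approximation $P$ of the derivative, as in Newton-like methods [5]. If its relative error is $\beta$, the usual estimate for $x\mapsto x-P^{-1}\mathcal H(x)$ gives the radius $2(1-2\beta)/L_0$. This says nothing for $\beta\ge1/2$. Lower bounds for whole classes of methods are known for related problems [10, 11, 20], but they do not determine such a radius.

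Our main result is that in Hilbert spaces the critical radius, over all methods, is

$$\frac{1+\sqrt{1-\beta^2}}{L_0}. \tag{1.3}$$

Under conditions (A) below, every smaller radius is attained at a cost independent of the dimension (Theorem 2.3), and no larger one is (Theorems 2.5 and 2.6). The radius (1.3) exceeds that of the restricted region. The corresponding ball may contain points where $\mathcal H'$ is singular, and starting points that are much closer to another solution than to $x_*$. The method attaining it settles what is possible, but is far too expensive for practical use.

Section 2 proves these local results. Section 3 treats the semi-local convergence of (1.2) in Banach spaces. Section 4 gives examples.

## 2 Local convergence

In this section $\mathcal X$ is a real Hilbert space. Let $L_0>0$, $R>0$ and $0<\beta<1$ be given, and put

$$c=\sqrt{1-\beta^2},\qquad \kappa=\frac1{1-\beta}.$$

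The conditions (A) are:

(a1) $\mathcal H(x_*)=0$ for some $x_*\in\Omega$, and $\mathcal H'(x_*)$ has a bounded inverse.

(a2) $\|\mathcal H'(x_*)^{-1}(\mathcal H'(x)-\mathcal H'(x_*))\|\le L_0\|x-x_*\|$ for all $x\in\Omega$.

(a3) A bounded linear operator $P$ is given with $\|\mathcal H'(x_*)^{-1}(P-\mathcal H'(x_*))\|\le\beta$.

(a4) A point $x_0$ is given with $\|x_0-x_*\|\le R/L_0$ and $U(x_0,3/L_0)\subseteq\Omega$.

Replacing $\mathcal H(x)$ by $L_0\mathcal H(x_0+x/L_0)$, we assume in the constructions and proofs that $L_0=1$ and $x_0=0$. Set $B=\mathcal H'(x_*)^{-1}P$. Then $\|I-B\|\le\beta$, so $P$ is invertible and $\|B^{-1}\|\le\kappa$. Put $F=P^{-1}\mathcal H$.

Until the end of the proof of Theorem 2.3, let $R<1+c$. Integrating (a2) along a segment gives

$$\|BF(x)-(x-x_*)\|\le\tfrac12\|x-x_*\|^2\qquad(x\in U(0,3)). \tag{2.1}$$

Since $\|x-x_*\|<5$ on this ball, we have $\|F(x)\|\le18\kappa$ there.

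A *model* is a pair $(z,C)$, consisting of a point with $\|z\|\le R$ and a linear operator with $\|I-C\|\le\beta$. It *fits* at $x$ if

$$\|CF(x)-(x-z)\|\le\tfrac12\|x-z\|^2. \tag{2.2}$$

Thus $(x_*,B)$ fits throughout $U(0,3)$. We shall produce a finite set on which two models with distant points $z$ cannot both fit. For $0<\varepsilon\le1$ define

$$\delta=\min\Big\{\frac{1+c-R}{2},\frac{c\varepsilon}{4}\Big\},\qquad \xi=\frac{\varepsilon\delta}{1000\kappa^2},\qquad J=\Big\lceil\frac{8\kappa}{\xi}\Big\rceil\Big\lceil\frac{16\kappa^2}{\xi^2}\Big\rceil^m+1,$$

where $m$ is the least positive integer with $4\beta^m\le\xi$.

Fix two models $(z_1,C_1)$ and $(z_2,C_2)$. For $\lambda\in[0,1]$ put $\alpha_1=\lambda$, $\alpha_2=1-\lambda$ and

$$g_\lambda(y)=\sum_{i=1}^2\alpha_iC_i^*(y-z_i),\qquad \Phi_\lambda(y)=y-g_\lambda(y)=\sum_{i=1}^2\alpha_i\big[z_i+(I-C_i^*)(y-z_i)\big]. \tag{2.3}$$

The map $\Phi_\lambda$ is a $\beta$-contraction, and $\|\Phi_\lambda(y)\|\le4+\beta\|y\|$. Hence it maps $\bar U(0,4\kappa)$ into itself. Since it is affine in $\lambda$, on that ball we have

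$$\|\Phi_\lambda(y)-\Phi_{\lambda'}(y)\|\le8\kappa|\lambda-\lambda'|. \tag{2.4}$$

Let $V$ be a finite-dimensional subspace with orthogonal projection $\Pi_V$. Then $\Pi_V\Phi_\lambda$ has a unique fixed point $y_V(\lambda)$. This point lies in $V\cap\bar U(0,4\kappa)$, depends continuously on $\lambda$, and satisfies the Galerkin condition

$$g_\lambda(y_V(\lambda))\perp V. \tag{2.5}$$

The first lemma finds a point of $V$ at which the two models force $F$ to leave $V$. It is the source of the constant $1+c$.

**LEMMA 2.1** *Suppose that $R<1+c$ and $\|z_1-z_2\|\ge\varepsilon$. For every finite-dimensional subspace $V$ there are $\lambda\in[0,1]$ and $w\in V\cap\bar U(0,R+\beta)$ with the following property. If both models fit at a point $x$ with $\|x-w\|\le\delta$, then*

$$\langle g_\lambda(y_V(\lambda)),F(x)\rangle\ge\varepsilon\delta/4. \tag{2.6}$$

**Proof.** Consider the continuous function $D(\lambda)=\|y_V(\lambda)-z_1\|-\|y_V(\lambda)-z_2\|$. If $D(1)\ge0$, take $\lambda=1$. Otherwise, if $D(0)\le0$, take $\lambda=0$. In the remaining case take a zero of $D$. With $y=y_V(\lambda)$, every index with $\alpha_i>0$ then satisfies

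$$\|y-z_i\|=\rho:=\max\{\|y-z_1\|,\|y-z_2\|\}\ge\varepsilon/2.$$

The sums below run over these indices. Define

$$a=\Pi_V\sum\alpha_iz_i,\qquad \sigma^2=\sum\alpha_i\|z_i-a\|^2.$$

The vector $\sum\alpha_i(z_i-a)$ is orthogonal to $V$. Therefore

$$\sigma^2=\sum\alpha_i\|z_i\|^2-\|a\|^2\le R^2,\qquad \rho^2=\|y-a\|^2+\sigma^2.$$

By (2.3), $y-a=\Pi_V\sum\alpha_i(I-C_i^*)(y-z_i)$, so $\|y-a\|\le\beta\rho$. It follows that

$$c\le\sigma/\rho\le1,\qquad c\varepsilon/2\le\sigma\le R. \tag{2.7}$$

Put $n_i=(y-z_i)/\rho$ and $w=a+(y-a)/\rho$. Then $\|n_i\|=1$, $w\in V$ and $\|w\|\le R+\beta$. Moreover,

$$w-z_i-n_i=(1-1/\rho)(a-z_i).$$

Using (2.7), we get

$$\Big(\sum\alpha_i\|w-z_i-n_i\|^2\Big)^{1/2}=\Big|\sigma-\frac\sigma\rho\Big|\le\max\Big\{R-c,\,1-\frac{c\varepsilon}2\Big\}=1-2\delta.$$

If $w$ is replaced by $x$, the left side is at most $1-\delta$, by Minkowski's inequality. Finally, (2.2) gives

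$$\langle n_i,C_iF(x)\rangle\ge\langle n_i,x-z_i\rangle-\tfrac12\|x-z_i\|^2=\tfrac12\big(1-\|x-z_i-n_i\|^2\big).$$

Multiplying by $\rho\alpha_i$ and summing yields

$$\langle g_\lambda(y),F(x)\rangle\ge\frac\rho2\big(1-(1-\delta)^2\big)\ge\frac{\varepsilon\delta}4.\qquad\square$$

The second lemma shows that the Galerkin residuals of nested subspaces nearly repeat within a number of steps that does not depend on $\mathcal X$. A related quasi-orthogonality property is proved in [6].

**LEMMA 2.2** *Let $V_0\subseteq\dots\subseteq V_{J-1}$ be finite-dimensional subspaces, and let $\lambda_0,\dots,\lambda_{J-1}\in[0,1]$. Put $y_j=y_{V_j}(\lambda_j)$ and $G_j=g_{\lambda_j}(y_j)$. Then $\|G_i-G_j\|\le13\kappa\xi$ for some $i<j$.*

**Proof.** Let $M=\lceil16\kappa^2/\xi^2\rceil$. By the pigeonhole principle, we can retain at least $M^m+1$ indices whose $\lambda_j$ lie in one interval of length $\xi/(8\kappa)$. Fix one of these values, say $\lambda$.

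Suppose that at least $M^l+1$ indices are retained, where $l\ge1$, and that their $y_j$ lie in a ball $\bar U(p,r)$ with $\|p\|\le4\kappa$. Initially this holds with $l=m$, $p=0$ and $r=4\kappa$. Put $v=\Phi_\lambda(p)$. By (2.4),

$$\|y_j-\Pi_{V_j}v\|\le\|\Phi_{\lambda_j}(y_j)-\Phi_\lambda(p)\|\le\xi+\beta r.$$

The numbers $\|\Pi_{V_j}v\|^2$ lie in $[0,16\kappa^2]$. Retain at least $M^{l-1}+1$ indices for which they lie in one interval of length $\xi^2$. Since the subspaces are nested, retained indices $i<j$ satisfy

$$\|\Pi_{V_j}v-\Pi_{V_i}v\|^2=\|\Pi_{V_j}v\|^2-\|\Pi_{V_i}v\|^2\le\xi^2.$$

So the retained $y_j$ lie in a ball of radius $\beta r+2\xi$. Its center is one of the vectors $\Pi_{V_i}v$, which has norm at most $4\kappa$.

After $m$ rounds, at least two indices $i<j$ remain, and the radius is at most $4\kappa\beta^m+2\kappa\xi\le3\kappa\xi$. By (2.3) and (2.4),

$$\|G_i-G_j\|\le(1+\beta)6\kappa\xi+\xi\le13\kappa\xi.\qquad\square$$

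For each finite-dimensional $V$, choose a $\delta$-net $\mathcal N(V)$ in $V\cap\bar U(0,R+\beta)$ with at most $(1+6/\delta)^{\dim V}$ points. This is possible by the usual volume bound, because $R+\beta<1+\sqrt2<3$.

**Method (M).**

1. Build a tree of subspaces with root $\{0\}$ at level $0$. At each node $V$ of level less than $J$, evaluate $F$ at all $x\in\mathcal N(V)$, and give $V$ the children $V+\mathbb RF(x)$.
2. Choose any model $(z,C)$ that fits at all the evaluated points, and return $z$.

Step 2 is the interpolatory principle of [18]. It needs no further evaluations, and it is feasible because $(x_*,B)$ fits.

**THEOREM 2.3** *Let $\mathcal X$ be a real Hilbert space. Suppose that (A) holds with $R<1+\sqrt{1-\beta^2}$, and let $0<\varepsilon\le1$. Then method (M) uses only the frozen operator $P$ and at most*

$$N=J(1+6/\delta)^{J^2}$$

*values of $\mathcal H$, and it returns $z$ with $L_0\|z-x_*\|<\varepsilon$. The number $N$ depends only on $\beta$, $R$ and $\varepsilon$.*

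*If $\varepsilon\le(1-\beta)/4$, then the following iterations, started at $z$, are well defined and converge to $x_*$.*

*(i) The iteration $x\mapsto x-(1-\beta^2)P^{-1}\mathcal H(x)$. Each step multiplies the error by at most $(1+\beta)/2$.*

*(ii) Method (1.2), for every $k\ge1$. It satisfies*

$$L_0\|u_{n+1}-x_*\|\le2^k\big(L_0\|u_n-x_*\|\big)^{k+1}.$$

**Proof.** A node of level $j$ has dimension at most $j$, which gives the bound $N$. All evaluations take place in $U(0,3)\subseteq\Omega$.

Suppose that two models fit at all the evaluated points and that $\|z_1-z_2\|\ge\varepsilon$. We follow one branch of the tree, beginning with $V_0=\{0\}$. Given $V_j$, take $\lambda_j$ and $w_j$ from Lemma 2.1. Choose $p_j\in\mathcal N(V_j)$ within $\delta$ of $w_j$, and put $V_{j+1}=V_j+\mathbb RF(p_j)$.

Let $i<j$ be the indices given by Lemma 2.2. Since $F(p_i)\in V_j$, (2.5) gives $\langle G_j,F(p_i)\rangle=0$. Hence, by (2.6),

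$$\frac{\varepsilon\delta}4\le\langle G_i-G_j,F(p_i)\rangle\le13\kappa\xi\cdot18\kappa=0.234\,\varepsilon\delta,$$

a contradiction. Applying this to the chosen model and to $(x_*,B)$ proves $\|z-x_*\|<\varepsilon$.

For (i), every $v$ satisfies

$$\|Bv-c^2v\|^2-\beta^2\|Bv\|^2=c^2\big(\|Bv-v\|^2-\beta^2\|v\|^2\big)\le0.$$

Thus $\|I-c^2B^{-1}\|\le\beta$. If $e=\|x-x_*\|\le(1-\beta)/4$, then by (2.1) the next error is at most

$$\beta e+\tfrac12c^2\kappa e^2\le(\beta+e)e\le\tfrac12(1+\beta)e.$$

For (ii), let $e=\|u_n-x_*\|\le1/4$. By (a2) and the Banach lemma, $\|\mathcal H'(u_n)^{-1}\mathcal H'(x_*)\|\le1/(1-e)$. With $v=v_n^{(i)}$ we have

$$v_n^{(i+1)}-x_*=\mathcal H'(u_n)^{-1}\int_0^1\big[\mathcal H'(u_n)-\mathcal H'(x_*+s(v-x_*))\big](v-x_*)\,ds.$$

If $\|v-x_*\|\le e$, this vector has norm at most $\frac{3e/2}{1-e}\|v-x_*\|\le2e\|v-x_*\|$. Induction on $i$ and $n$ finishes the proof. $\square$

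We turn to larger radii. The obstruction is built from a map of the plane. Write $\zeta=(a,t)\in\mathbb R^2$, and let $p=(c,\beta)$ and $q=(-\beta,c)$. These two vectors are orthonormal.

**LEMMA 2.4** *Let $R>1+c$, and put $\varphi_0(t)=(cR+\beta t)p+c(t-\beta)q$. There are a $C^\infty$ map $\varphi:\mathbb R^2\to\mathbb R^2$ and numbers $r>0$, $0<\gamma<R-1$ and $\theta<1$ such that*

$$\varphi(\zeta)=0\ \text{ if }|\zeta|\le r,\qquad \|\varphi'(\zeta)\|\le\theta|\zeta|\ \text{ for all }\zeta,\qquad \varphi(a,t)=\varphi_0(t)\ \text{ if }a\ge R-\gamma. \tag{2.8}$$

**Proof.** Let $Q=(R^2+t^2)/2$ and $A=cR+\beta t$. Then

$$Q-A=\tfrac12\big[(t-\beta)^2+(R-c)^2-1\big]>\tfrac12(t-\beta)^2,$$

$$Q+A=\tfrac12\big[(t+\beta)^2+(R+c)^2-1\big]>2c^2.$$

Multiplying these gives $Q^2>A^2+c^2(t-\beta)^2=|\varphi_0(t)|^2$. The ratio $|\varphi_0(t)|/Q$ tends to $0$ as $|t|\to\infty$, so its supremum $\theta_0$ is less than $1$. Choose $R_1\in(1,R)$ close to $R$ and $r\in(0,1/2)$ small, so that

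$$\theta_1:=\max\Big\{\frac1{R_1},\frac{\theta_0R^2}{R_1^2-4r^2}\Big\}<1.$$

Identify $\zeta$ with the complex number $a+it$. Define $\Psi(\zeta^2/2)=\varphi_0(t)$ for $a\ge R_1$, and $\Psi=0$ on the closed disc of radius $2r^2$ about $0$. For $a,a'\ge R_1$ we have

$$\tfrac12|\zeta^2-\zeta'^2|\ge R_1|t-t'|=R_1|\varphi_0(t)-\varphi_0(t')|,\qquad |\varphi_0(t)|\le\theta_1\big(\tfrac12|\zeta|^2-2r^2\big).$$

So $\Psi$ is $\theta_1$-Lipschitz. By Kirszbraun's theorem [12], it extends to the whole plane with the same constant.

The map $\zeta\mapsto\Psi(\zeta^2/2)$ vanishes for $|\zeta|\le2r$ and equals $\varphi_0(t)$ for $a\ge R_1$. It is locally Lipschitz, and its derivative has norm at most $\theta_1|\zeta|$ almost everywhere. Let $\varphi$ be its convolution with a smooth even probability density supported in a disc of radius $\gamma$ about $0$. Choose $\gamma$ so small that

$$\gamma\le r,\qquad 2\gamma\le R-R_1,\qquad \theta:=\theta_1(1+\gamma/r)<1.$$

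This convolution preserves affine maps. For $|\zeta|\ge r$ it gives $\|\varphi'(\zeta)\|\le\theta_1(|\zeta|+\gamma)\le\theta|\zeta|$. This proves (2.8). $\square$

In the next theorem, a *method* is any deterministic or randomized rule that adaptively chooses points of $\Omega$, receives at each one the value and all derivatives of $\mathcal H$, and returns a point of $\Omega$. The device of hiding a direction from such a rule goes back to [14].

**THEOREM 2.5** *Let $R>1+\sqrt{1-\beta^2}$ and $\varrho\ge R+3$. There is $b=b(\beta,R,\varrho)>0$ with the following property. Take $\mathcal X=\mathcal Y=\mathbb R^d$ with the Euclidean norm, $d\ge2$, and $\Omega=U(0,\varrho)$. For every method using at most $N$ evaluations, there is a $C^\infty$ operator satisfying (A), with $L_0=1$, $P=I$ and $x_0=0$, for which the output $x$ satisfies*

$$\|\mathcal H(x)\|\ge\|\mathcal H(x_0)\|>0\quad\text{and}\quad\|x-x_*\|>1$$

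*with probability at least $1-(N+1)e^{-b(d-1)}$.*

**Proof.** Fix a unit vector $f$. Put $\mu=\beta(R-c)/c>0$ and

$$\mathcal H_0(x)=x-\langle x,f\rangle f-\mu f.$$

Then $\|\mathcal H_0(x)\|\ge\mu=\|\mathcal H_0(0)\|$ for all $x$.

For a unit vector $\omega\perp f$, identify $(a,t)\in\mathbb R^2$ with $a\omega+tf$. Define

$$x_*=-R\omega,\qquad Bv=v-\beta\langle v,f\rangle p,$$

$$\mathcal H_\omega(x)=B^{-1}\big[x-x_*-\varphi\big(R+\langle x,\omega\rangle,\langle x,f\rangle\big)\big]. \tag{2.9}$$

The argument of $\varphi$ is the orthogonal projection of $x-x_*$ onto the plane. By (2.8), $\mathcal H_\omega(x_*)=0$ and $\mathcal H_\omega'(x_*)=B^{-1}$, and (a2) holds with $L_0=1$. Condition (a3) holds because $\|I-B\|=\beta$, and (a4) is clear.

Write $t=\langle x,f\rangle$. We have $Bf=cq$ and $R\omega+tf=(cR+\beta t)p+(ct-\beta R)q$. Therefore

$$x-x_*-B\mathcal H_0(x)=R\omega+tf+\mu cq=\varphi_0(t).$$

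Consequently,

$$\mathcal H_\omega(x)=\mathcal H_0(x)\qquad\text{whenever }\langle x,\omega\rangle\ge-\gamma. \tag{2.10}$$

On this half-space we also have $\|x-x_*\|\ge R-\gamma>1$.

Choose $\omega$ uniformly on the unit sphere of $f^\perp$. The spherical cap estimate [4, Lemma 2.2] gives, for each fixed $x\in\Omega$,

$$\Pr\{\langle x,\omega\rangle\le-\gamma\}\le e^{-b(d-1)},\qquad b=\frac{\gamma^2}{2\varrho^2}.$$

Fix the random choices of the method and answer its queries with $\mathcal H_0$. The queries and the output form at most $N+1$ points, which do not depend on $\omega$. With probability at least $1-(N+1)e^{-b(d-1)}$, they all satisfy $\langle x,\omega\rangle>-\gamma$. In that event, (2.10) shows that the run on $\mathcal H_\omega$ is identical, and its output has the two stated properties. Averaging over the random choices of the method yields a fixed $\omega$ as required. $\square$

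A method that can read the formula for $\mathcal H$ is not covered by Theorem 2.5. To treat it, we use two results from complexity theory.

* For every fixed $\gamma'>0$ there are codes $E:\{0,1\}^n\to\{-1,1\}^\ell$, computable in time polynomial in $n$, with the following property. Given $v\in\{-1,1\}^\ell$, one can list in polynomial time all $s$ with $\langle v,E(s)\rangle\ge\gamma'\ell$ [8].
* If a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then NP = RP [19].

The idea of encoding an assignment by such a code is taken from [13].

**THEOREM 2.6** *Let $R>1+\sqrt{1-\beta^2}$ and $\varrho\ge R+3$. Consider operators on $U(0,\varrho)\subset\mathbb R^d$ satisfying (A) with $L_0=1$, $P=I$ and $x_0=0$. Let each be presented by a program that evaluates it exactly at rational points, within a fixed, sufficiently large polynomial time bound. Unless NP = RP, no randomized algorithm, running in time polynomial in $d$ and the program length, finds for every such operator a point with $\|\mathcal H(x)\|<\|\mathcal H(0)\|$ with probability at least $2/3$.*

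**Proof.** Decreasing $\beta$ and $R$ slightly, we may assume that $\beta$, $c$ and $R$ are rational, with $R>1+c$ still.

We first make $\varphi$ computable. Replace it by $\sum_{j\in\mathbb Z^2}\varphi(j/K)\,S(K\zeta-j)$, where $K$ is a large integer and $S$ is the centered tensor-product cubic B-spline. This operation is local and preserves affine maps. As $K\to\infty$, the result converges to $\varphi$ in $C^1$ on the disc $|\zeta|\le R+\varrho$. Only finitely many coefficients matter on that disc, and we replace the irrational ones by nearby rationals. The resulting fixed rational spline satisfies (2.8) on the disc, with smaller $r,\gamma$ and a larger $\theta<1$. So (A) and (2.10) still hold for the operators (2.9).

Put $T=2\varrho^2/\gamma$, and take a code $E$ with $\gamma'=\gamma/(2T)$. Let $d=\ell^2+1$ and let $f$ be the first coordinate vector. Define the rational unit vectors

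$$\omega_s=\ell^{-1}(0,E(s),\dots,E(s)),$$

with $\ell$ copies of $E(s)$.

We claim that, given a rational $x\in U(0,\varrho)$, one can list in polynomial time all $s$ with $\langle x,\omega_s\rangle<-\gamma$. Let $-y_j$ be the sum of the $\ell$ coordinates of $x$ that correspond to position $j$ of the code. Then, for any such $s$,

$$\frac1\ell\sum_j y_j^2\le\varrho^2,\qquad \frac1\ell\sum_j y_jE(s)_j>\gamma.$$

Clipping each $y_j$ to $[-T,T]$ changes the second average by at most $\varrho^2/T=\gamma/2$. The clipped value equals $T$ times the mean of $\operatorname{sgn}(y_j-\tau)$ over $\tau\in[-T,T]$. As $\tau$ varies, avoiding the $y_j$, the vector $v=(\operatorname{sgn}(y_j-\tau))_j$ takes at most $\ell+1$ values. One of them must satisfy $\langle v,E(s)\rangle\ge\gamma'\ell$. Decoding all these vectors proves the claim.

Given a formula with exactly one satisfying assignment $s$, form the following program. On input $x$, it computes the list above. If the list contains an assignment satisfying the formula, necessarily $s$, it returns $\mathcal H_{\omega_s}(x)$. Otherwise it returns $\mathcal H_0(x)$. This program is written without knowing $s$, and by (2.10) it evaluates $\mathcal H_{\omega_s}$.

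A point with $\|\mathcal H_{\omega_s}(x)\|<\mu$ has $\langle x,\omega_s\rangle<-\gamma$, so its list reveals $s$. An algorithm as in the statement would therefore give NP = RP. $\square$

**REMARK 2.7**

(a) The Lipschitz constant $L$ of [1] is not used in Theorem 2.3. Assuming only that it is finite does not move the threshold. Indeed, the operators in Theorem 2.5 have Lipschitz derivatives on $\Omega$, with a constant independent of $d$.

(b) The angle between $F(x)$ and $BF(x)$ is at most $\arcsin\beta$. By (2.1), the angle between $BF(x)$ and $x-x_*$ is at most $\arcsin(\|x-x_*\|/2)$ when $\|x-x_*\|<2$. So short steps along $-P^{-1}\mathcal H(x)$ decrease the error within the radius $2c/L_0$. As $\beta\to1$, this radius tends to $0$, whereas (1.3) tends to $1/L_0$.

(c) The radius in Theorem 2.3 does not depend on $k$. After a fixed initial cost, every order $k+1$ is available from the same ball.

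## 3 Semi-local convergence

We return to Banach spaces and to method (1.2) itself, with $u_0=x_0$. The conditions (C) are:

(c1) $\mathcal H'(x_0)$ has a bounded inverse, and $\|\mathcal H'(x_0)^{-1}\mathcal H(x_0)\|\le\eta$.

(c2) $\Omega_0:=U(x_0,1/L_0)\subseteq\Omega$, and $\|\mathcal H'(x_0)^{-1}(\mathcal H'(x)-\mathcal H'(x_0))\|\le L_0\|x-x_0\|$ for $x\in\Omega_0$.

(c3) $\|\mathcal H'(x_0)^{-1}(\mathcal H'(x)-\mathcal H'(y))\|\le L\|x-y\|$ for $x,y\in\Omega_0$.

The constants of [1, Theorem 3.2] correspond to $L_0=2K_0$ and $L=2K$. We assume $0<h:=L_0\eta<1/2$. For $h>1/2$ there may be no solution, as the function $x-h-x^2/2$ shows. Define

$$t_0=0,\qquad t_{j+1}=h+\frac{t_j^2}2,\qquad t_*=1-\sqrt{1-2h},\qquad \Theta_k=\frac{(1-t_k)^2}{2(t_{k+1}-t_k)}.$$

In the proofs we take $L_0=1$, $x_0=0$ and $F=\mathcal H'(x_0)^{-1}\mathcal H$. We begin with the classical majorizing sequence.

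**LEMMA 3.1** *The sequence $t_j$ increases to $t_*$. The numbers $\Theta_k$ exceed $1$ and increase, and $\Theta_{k+1}/\Theta_k\to1/t_*$. Under (c1) and (c2), equation (1.1) has exactly one solution $x_*$ in $\Omega_0$, and*

$$\|x_*\|\le t_*,\qquad\|u_1\|\le t_k,\qquad\|u_1-x_*\|\le t_*-t_k,\qquad\|F(u_1)\|\le t_{k+1}-t_k.$$

**Proof.** The map $t\mapsto h+t^2/2$ is increasing on $[0,t_*]$, and $t_*$ is its least fixed point. The claims on $\Theta_k$ follow from

$$2(t_{j+1}-t_j)=(1-t_j)^2-(1-2h)=(t_j+t_{j-1})(t_j-t_{j-1}).$$

Let $p_0=0$ and $p_{j+1}=p_j-F(p_j)$, so that $u_1=p_k$. By (c2) and induction,

$$\|p_{j+1}-p_j\|\le\tfrac12(t_j+t_{j-1})\|p_j-p_{j-1}\|\le t_{j+1}-t_j.$$

Hence $p_j$ converges to a zero $x_*$, and the estimates follow. The mean of $F'$ over any segment in $\Omega_0$ is at distance less than $1$ from $I$. It is therefore invertible, which gives uniqueness. $\square$

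Part (i) below uses the known idea of taking frozen steps until Kantorovich's condition holds (see [2, 3]), followed by a standard majorant argument (see [15]). Newton's method under a center condition alone was studied in [9]. Part (iii) shows how little room these simple estimates leave.

**THEOREM 3.2** *Let $0<h<1/2$ and $k\ge1$.*

*(i) If (C) holds and $L/L_0\le\Theta_k$, then (1.2) is well defined, stays in $\Omega_0$ and converges to $x_*$.*

*(ii) The same conclusion holds under (c1) and (c2) alone if $3t_*+\frac52(t_*-t_k)<1$.*

*(iii) Suppose that $t_k>1/3$. Put $M_k=8$ if $t_k\ge1/2$, and otherwise*

$$M_k=\frac{8t_k^2}{(3t_k-1)(1-t_k)}.$$

*There is a real function satisfying (C) with $L/L_0=M_k\Theta_k$ for which (1.2) does not converge to a solution.*

**Proof.** Write $\tau=1-t_k$, $\rho=t_{k+1}-t_k$ and $\Theta=\Theta_k=\tau^2/(2\rho)$.

(i) Number the successive points of (1.2) as $y_0,y_1,\dots$, so that

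$$y_{j+1}=y_j-F'(y_b)^{-1}F(y_j),\qquad b=k\lfloor j/k\rfloor.$$

Put $s_*=\tau/\Theta<\tau$ and $\psi(s)=\frac\Theta2(s_*-s)^2$, so that $\psi(0)=\rho$. Define $s_k=0$ and

$$s_{j+1}=s_j+\frac{\psi(s_j)}{\Theta(s_*-s_b)}\qquad(j\ge k).$$

This sequence increases to $s_*$ without reaching it.

We show by induction on $j\ge k$ that $\|F(y_j)\|\le\psi(s_j)$ and $\|y_{j+1}-y_j\|\le\Delta_j:=s_{j+1}-s_j$. The first estimate holds for $j=k$ by Lemma 3.1. Since $\|y_b\|\le t_k+s_b$, condition (c2) gives

$$\|F'(y_b)^{-1}\|\le\frac1{\tau-s_b}\le\frac1{\Theta(s_*-s_b)}.$$

So the first estimate implies the second, and $\|y_{j+1}\|\le t_k+s_*<1$. By (c3),

$$\|F(y_{j+1})\|=\|F(y_{j+1})-F(y_j)-F'(y_b)(y_{j+1}-y_j)\|\le\Theta\big(s_j-s_b+\tfrac12\Delta_j\big)\Delta_j=\psi(s_{j+1}).$$

This completes the induction. Thus $y_j$ converges to a zero in $\Omega_0$, which must be $x_*$.

(ii) Let $e=t_*-t_k$, and suppose that $u_n$ and $v_n^{(i)}$ lie in $\bar U(x_*,e)\subset\Omega_0$. The integral identity in the proof of Theorem 2.3, together with (c2), gives

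$$\|v_n^{(i+1)}-x_*\|\le\frac{2t_*+\frac32e}{1-t_*-e}\,\|v_n^{(i)}-x_*\|.$$

The factor is less than $1$ by hypothesis. Since $u_1\in\bar U(x_*,e)$, the claim follows.

(iii) Put $t=t_k$, $\ell=\rho/\tau$ and $L=M_k\Theta$, so that $L\ell=M_k\tau/2$. Define

$$\chi(x)=\min\{L(x-t),\,L(t+\ell-x),\,2t\}\quad\text{on }[t,t+\ell],$$

and $\chi=0$ elsewhere. If $t\ge1/2$, the graph of $\chi$ is a triangle of height $2\tau$. If $t<1/2$, then $L\ell=4t^2/(3t-1)>4t$, and the graph is a trapezoid of area $2t(\ell-2t/L)$. In both cases $\int\chi=\tau\ell$.

Define $F$ on $\mathbb R$ by $F(0)=-h$ and

$$F'(x)=1-\min\{x,t\}+\chi(x).$$

Then $F'$ is $L$-Lipschitz and $|F'(x)-1|\le|x|$, so (C) holds. The first $k$ steps produce $t_1,\dots,t_k$. Moreover,

$$F(t)=-\rho,\qquad F(t+\ell)=\rho,\qquad F'(t)=F'(t+\ell)=\tau.$$

All later points therefore alternate between $t$ and $t+\ell$, and neither is a solution. $\square$

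Let $\Lambda_k(h)$ be the supremum of the ratios $L/L_0$ for which (C) guarantees, in all Banach spaces, that (1.2) converges to $x_*$. Since $t_*=1/3$ exactly when $h=5/18$, Lemma 3.1 and Theorem 3.2 give the following.

**COROLLARY 3.3** *If $0<h<5/18$, then $\Lambda_k(h)=\infty$ for all large $k$. If $5/18<h<1/2$, then*

$$\lim_{k\to\infty}\Lambda_k(h)^{1/k}=\frac1{1-\sqrt{1-2h}},$$

*and $\Theta_k\le\Lambda_k(h)\le8\Theta_k$ whenever $t_k\ge1/2$.*

**REMARK 3.4** For fixed $h<1/2$, every finite $L$ is admissible once $k$ is large. So the guaranteed semi-local region does not shrink as the order tends to infinity. It fills the whole range $2L_0\eta<1$. For small $k$, other criteria can be better than Theorem 3.2(i); see [3] for $k=1$.

## 4 Numerical examples

**EXAMPLE 4.1** The table gives local radii in units of $1/L_0$.

| $\beta$ | undamped estimate $2(1-2\beta)$ | short-step estimate $2c$ | critical radius $1+c$ |
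|---|---|---|---|
| 0.28 | 0.88 | 1.92 | 1.96 |
| 0.60 | none | 1.60 | 1.80 |
| 0.96 | none | 0.56 | 1.28 |

Let $\mathcal H(z)=z^2-1$ on $\mathbb C=\mathbb R^2$ and $x_*=1$, so that $L_0=1$. Multiplication by any number $P$ with $|P-2|\le1.2$ satisfies (a3) with $\beta=0.6$. The point $x_0=-0.75$ is at distance $1.75<1.8$ from $x_*$, so Theorem 2.3 leads from it to $x_*$. Newton's method from the same point converges to the nearer solution $-1$.

**EXAMPLE 4.2** Let $h=0.4$. Then $M_1\Theta_1=24$ and $\Theta_6>38$. For $L/L_0=24$, Newton's method can therefore cycle, whereas (1.2) converges for every operator satisfying (C) and every $k\ge6$.

**EXAMPLE 4.3** Take $\mathcal H(x)=x^3-0.42$ and $x_0=1$, a case of [1, Example 4.2]. The constants used there are $\eta=0.58/3$, $L_0=2.58$ and $L=2(1+1/L_0)$. Thus $h=0.4988$ and $L/L_0<1.0757$. Here $t_7\approx0.81612$ and $\Theta_7>1.0763$, so (1.2) converges for every $k\ge7$. The value $0.42$ lies well outside the intervals reported in [1] for $k=2$, which all begin above $0.59$.

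## 5 Conclusion

Under conditions (A) in Hilbert space, the radius $(1+\sqrt{1-\beta^2})/L_0$ separates a cost independent of the dimension from an exponential cost. Randomization and higher derivatives do not move this threshold. Beyond it, a program for the operator does not allow a polynomial-time solution either, unless NP = RP. Under conditions (C) in Banach space, with $5/18<L_0\eta<1/2$, the Lipschitz constant tolerated by (1.2) grows like $t_*^{-k}$.

We have not decided the boundary case $R=1+\sqrt{1-\beta^2}$, the critical local radius outside Hilbert spaces, or the exact value of $\Lambda_k(h)$. The main practical question left is how far the evaluation bound in Theorem 2.3 can be reduced.
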